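# The Price of Splitting in Dynamic Defender-Attacker Blotto Games (dDAB) with Limited Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the defense of a shortest path with $n\ge3$ nodes in the dynamic Defender-Attacker Blotto (dDAB) game on a known undirected graph. The defender sees the attacker's initial deployment, and afterwards sees only the assets within $k\ge1$ hops of the path. With full information, the attacker is known to gain nothing by splitting its assets. We determine how badly this fails under limited sensing. If the sensors count the assets on each visible node, then defending against $r$ robots costs at most the cost of one robot plus $(r-1)B$, where $B\approx 3n/(2k+3)$ is the known worst-case cost over all graphs. For all $n$ and $k$, there is a graph in which one robot costs 3 and equality holds for every $r$. Against a divisible attacker, we determine the cost in every graph up to one hop of sensing and two defender units. If the sensors also track motion, but not identities, the cost of $r$ robots is bounded in terms of $r$ and the cost of one robot alone. Even then, for fixed $k$, the cost of two robots can grow quadratically in the cost of one.

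## I. Introduction

Teams of robots are increasingly asked to cover demands that move through an environment [1]. In security applications these demands come from an adversary [2], and the designer must decide how many robots are enough. A convenient way to decide is to analyze a single intruder and multiply by the number of intruders. In this work, we ask whether that calculation is valid when the defender's sensors have limited range.

Colonel Blotto games are a standard model of adversarial allocation [3], [4]. The dDAB game [5] adds motion: the players move assets along the edges of a graph, and the defender must never be outnumbered on a key node. Guan et al. [6] proved that, with full information, the attacker gains no advantage by splitting. The defender runs one copy of its single-intruder policy for each attacking group.

Chen et al. [7] introduced limited sensing for the defense of a shortest path. For a path with $n$ nodes and sensing horizon $k$, they showed that

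$$B=3\left\lfloor \frac{n}{2k+3}\right\rfloor+\min\{n \bmod (2k+3),\,3\} \tag{1}$$

defender units per attacker unit suffice in every graph and are necessary in some graph. Their lower bound uses a single intruder, so splitting does not change the worst case over all graphs. A defender usually knows its own graph, however, and may need far fewer than $B$ units against one intruder. Do these savings survive when the attacker splits?

We show that they can disappear entirely, and we find the exact worst-case loss. One visible decoy can make every other robot cost the full amount $B$ in a graph where a lone robot costs 3. We then estimate the cost of a divisible attacker in every graph. Finally, we show that motion tracking removes the dependence of the loss on the path length, although the loss factor remains unbounded.

Our policies build on the platoons of [7] and on the shadow strategy of Aigner and Fromme [8]. Limited visibility has also been studied for the capture of one robber [9]. Yu and LaValle [10] infer where indistinguishable targets may be hiding by matching their disappearances to their reappearances. We use the same viewpoint to measure what this ambiguity costs a defender.

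## II. Problem Formulation

An *environment* consists of a finite connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, a shortest path $\mathcal P=(p_1,\dots,p_n)$ with $n\ge3$, and a horizon $k\ge1$. Both players know the environment. The *visible region* $\mathcal U$ consists of the nodes within distance $k$ of $\mathcal P$. The remaining nodes form the *hidden region* $\mathcal W$, and the connected components of $\mathcal G[\mathcal W]$ are the *hidden components*.

Let $x(t)$ and $y(t)$ be the allocations of the defender and the attacker. As in [7], the defender observes $y(0)$ and then chooses $x(0)$. In each step the defender moves first and the attacker second, and every asset stays or crosses one edge. Accordingly, a *walk* may pause. The defender must guarantee $x_p(t)\ge y_p(t)$ for all $p\in\mathcal P$ and all $t$. Its assets are divisible, and its policy is deterministic and may use all past observations.

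We consider two types of sensors.

- *Counting sensors*, the model of [7], report $y_v(t)$ for each $v\in\mathcal U$.
- *Tracking sensors* also report how much moved from $v$ to $v'$ in each step, whenever at least one of $v,v'$ is visible.

Neither type identifies individual robots.

With counting sensors, let $X_r$ be the least amount of defender assets that suffices against $r$ robots of unit size. Let $X_{\rm div}$ be the least amount that suffices against one arbitrarily divisible unit. Let $X_r^{\rm tr}$ be the analogue of $X_r$ for tracking sensors. A robot on $p_2$ threatens three nodes, and several robots may move as one, so

$$3\le X_1^{\rm tr}\le X_1,\qquad rX_1\le X_r\le rX_{\rm div}. \tag{2}$$

The *price of splitting* is the ratio $X_r/(rX_1)$. It would equal 1 if the robots could be identified.

### A. Properties of Path Guarding Games

A *history* $h$ consists of $y(0)$ and the observations that some attack produces up to some time $t$. Joining each history to its one-step extensions gives a forest. Let $\delta$ denote distance in this forest, with $\delta=\infty$ between different trees.

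Let $\mathcal N(p_i)$ consist of $p_i$ and its neighbors. These nodes are visible, so $h$ determines the *demand*

$$b_i(h)=\sum_{v\in\mathcal N(p_i)}y_v(t).$$

The allocation $x^h$ chosen after $h$ is safe against every reply exactly when $x^h_{p_i}\ge b_i(h)$ for all $i$.

We call an integer function on $\mathcal V$ *Lipschitz* if it changes by at most 1 along every edge. A *column map* is a Lipschitz function $\phi$ with $\phi(p_i)=i$ for all $i$. Since $\mathcal P$ is a shortest path, $\phi(v)=1+d(p_1,v)$ is one. Conversely, a path that has a column map is a shortest path. We write $\rho_i=d(p_i,\mathcal W)\ge k+1$.

## III. Main Results

Our first result gives the exact worst-case price of splitting.

**Theorem 1.** *With counting sensors, every environment satisfies*

$$X_r\le X_1+(r-1)B\qquad\text{for all } r\ge1. \tag{3}$$

*For every $n\ge3$ and $k\ge1$, there is an environment in which*

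$$X_1=3,\qquad X_r=3+(r-1)B\ \text{ for all } r,\qquad X_{\rm div}=B.$$

*Hence the largest price of splitting is exactly $\dfrac{3+(r-1)B}{3r}$.*

In this environment the first robot is as cheap as possible, and each further robot is as expensive as possible. The next result shows that the divisible attacker's advantage is present in every environment.

For $s\in\{0,1\}$, let $\tau_s$ be the largest number of pairwise disjoint intervals among $[i-\rho_i-s,\ i+\rho_i+s]$, $1\le i\le n$.

**Theorem 2.** *With counting sensors and $\mathcal W\ne\emptyset$,*

$$3\tau_1-2\le X_{\rm div}\le3\tau_0\le 6\tau_1.$$

*The amount $3\tau_0$ suffices for a memoryless policy, whose allocation depends only on the latest observation. With horizon $k+1$, a memoryless policy needs at most $X_{\rm div}+2$ units, where $X_{\rm div}$ refers to horizon $k$.*

Thus, against a divisible attacker, unlimited memory is worth no more than one hop of sensing and two units. Tracking sensors change the picture.

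**Theorem 3.** *There is an absolute constant $C$ with the following properties.*

*(a) In every environment, $X_r^{\rm tr}\le 2^{C(rX_1^{\rm tr})^{10}}$ for all $r$.*

*(b) For all $k\ge1$ and $m\ge k+2$, there is an environment with $X_1\le Cm$ and $X_2^{\rm tr}\ge m^2/(2k+1)$.*

The bound in (a) does not involve $n$, $k$ or the size of the graph. By Theorem 1, no such bound holds for counting sensors. Part (b) shows that the price of splitting remains unbounded with tracking, already for two robots.

## IV. Proof of Theorems 1 and 2

We begin with an exact formula for the required resources. Subsection A then constructs the defender's policies, Subsection B gives the matching attack, and Subsection C treats divisible attackers.

A *chain* is a sequence of pairs $(h_1,i_1),\dots,(h_M,i_M)$, consisting of histories and path indices, such that

$$i_{j+1}-i_j>\delta(h_j,h_{j+1})\qquad\text{for all } j.$$

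Its *weight* is $\sum_j b_{i_j}(h_j)$. By the triangle inequality, every subsequence of a chain is a chain.

**Lemma 1.** *For each type of attacker and sensor, the least sufficient amount of defender assets equals the supremum of the weights of chains.*

*Proof.* Given a successful policy, let $F_h(i)$ be the amount that $x^h$ places on nodes with $\phi\le i$. Then

$$F_h(i)\ge F_h(i-1)+b_i(h),\qquad F_{h'}(i+1)\ge F_h(i)\ \text{ if }\delta(h,h')=1. \tag{4}$$

The second inequality holds because each of $x^h,x^{h'}$ can be obtained from the other in one move. Along a chain it gives $F_{h_{j+1}}(i_{j+1}-1)\ge F_{h_j}(i_j)$. Summing the first inequality along the chain shows that its weight is at most the defender's total.

For the converse we use the standard longest-path solution of a system of difference constraints. Let $X$ be the supremum, and put $F_h(n)=X$. For $0\le i<n$, let $F_h(i)$ be the supremum weight of a chain that is empty or whose last pair $(h_M,i_M)$ satisfies $i_M+\delta(h_M,h)\le i$. Then $F_h(0)=0$. Appending $(h,i)$ to a chain gives the first inequality in (4), and the triangle inequality gives the second.

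Label the defender's assets by $\theta\in(0,X]$. After history $h$, place asset $\theta$ on $p_i$ for the least $i$ with $F_h(i)\ge\theta$. By (4), every demand is met and no asset moves more than one edge per step. Take $x(0)=x(1)$. ∎

The first half of the proof uses only the nodes $p_{i_j}$. Hence the weight of a chain is also at most any amount that suffices to defend those nodes alone.

### A. Sufficient Algorithm

We say that an integer $c$ *serves* the index $i$ if $|i-c|\le\rho_i$.

**Lemma 2.** *For every integer $c$ there are three Lipschitz maps $\mathcal V\to\{1,\dots,n\}$, each constant on $\mathcal W$, with the following property. If $c$ serves $i$ and $v\in\mathcal N(p_i)$, then one of the maps sends $v$ to $i$.*

*Proof.* Define $\psi_0=c$ on $\mathcal W$, and $\psi_0(p_i)=i$ for each served $i$. On its domain, $\psi_0$ satisfies $|\psi_0(v)-\psi_0(v')|\le d(v,v')$. If the domain is nonempty, McShane's formula [11],

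$$\psi(v)=\min_{v'}\{\psi_0(v')+d(v,v')\},$$

extends it to a Lipschitz function on $\mathcal V$. The domain is nonempty because $\mathcal W=\emptyset$ makes every index served. Take $\psi-1$, $\psi$ and $\psi+1$, truncated to $[1,n]$. ∎

**Defender Strategy.** Given a family of Lipschitz maps that are constant on $\mathcal W$, the defender places $y_v(t)$ assets on $p_{\psi(v)}$ for every map $\psi$ and node $v$. This allocation depends only on the latest observation and the attacker's total. It moves legally, and it costs one unit per map per attacker unit. The three maps of Lemma 2 defend every node served by $c$.

In particular, $B$ maps defend all of $\mathcal P$. Cut the path into blocks of $2k+3$ nodes and possibly one shorter block. Each block is served by its center, and a block of one or two nodes can use constant maps instead. This is the platoon bound of [7], and it gives $X_{\rm div}\le B$.

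*Proof of (3).* Let $\mathcal G/\mathcal W$ be the graph with $\mathcal W$ contracted to one node. The defender maintains $r$ tokens that walk in $\mathcal G/\mathcal W$ and reproduce the observations. One token is marked. Its walk is *plausible* if it is the image of a walk in $\mathcal G$ that begins at the token's true initial node. Plausible walks are exactly single-robot histories.

After each observation, the defender considers all token moves that reproduce the observation and keep the marked walk plausible. It chooses one, leaving the marked token visible if possible. We claim that this rule preserves the following invariant:

> The marked walk is the image of a walk in $\mathcal G$ from its initial node to the current position of some real robot.

Pair the tokens with the real robots, giving the marked token the robot named in the invariant. Copying the true moves is then an available choice. If the chosen move leaves the marked token visible, a real robot is on that node, and plausibility gives the invariant. Otherwise the named robot must now be hidden too, and we extend the walk by its move.

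The defender runs an optimal single-robot policy against the marked token, and the $B$ maps against each other token. Together these meet every demand. ∎

### B. Necessary Defender Assets

The *strip* has nodes $(i,l)$ for $1\le i\le n$ and $0\le l\le k$. Distinct nodes are adjacent if both coordinates differ by at most 1. Put $p_i=(i,0)$ and $q_i=(i,k)$. Attach a pendant node $\omega_i$ to each $q_i$, and assign it column $i$. The hidden nodes are exactly the $\omega_i$.

A lone robot's position is always known: if it disappears from $q_i$, it is on $\omega_i$ until it reappears. Three units centered on its column therefore suffice, and $X_1=3$.

**Lemma 3.** *In this environment there is an $r$-robot history $g$ such that, for every $c$, some attack producing $g$ ends with one robot on $(2,1)$ and $r-1$ robots on $\omega_c$.*

*Proof.* Start with one robot on $q_1$ and $r-1$ robots on $\omega_1$. For $i=1,\dots,n-1$, the visible robot makes $r-1$ round trips from $q_i$ to $q_{i+1}$ and then advances to $q_{i+1}$. Finally it walks within the strip to $(2,1)$.

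If $\omega_i$ is occupied, an observed step from $q_{i+1}$ to $q_i$ has a second explanation. The visible robot enters $\omega_{i+1}$ while another robot leaves $\omega_i$. Using this explanation at every such step with $i<c$ carries all $r-1$ hidden robots to $\omega_c$. ∎

*Proof of necessity for Theorem 1.* Let $h_c$ extend $g$ by $k$ steps, in which the hidden robots move from $\omega_c$ to $(c,1)$ while the decoy stays. Then $b_i(h_c)\ge r-1$ for $|i-c|\le1$, and $\delta(h_c,h_{c'})\le2k$.

From each block of Subsection A, take the first three indices, or all of them if there are fewer. Pair them with $h_c$ for a column $c$ within distance 1 of each. Successive groups are $2k+1$ apart, so this is a chain with $B$ pairs. The decoy adds 1 to each of the first three demands, so Lemma 1 gives $X_r\ge3+(r-1)B$.

Equality follows from (3). Letting $r\to\infty$ in (2) gives $X_{\rm div}\ge B$. The formula for the largest price follows from (3) and $X_1\ge3$. ∎

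### C. Generalization to Fractional Attacker Strategies

*Proof of Theorem 2.* The intervals $[i-\rho_i,i+\rho_i]$ can be pierced by $\tau_0$ integers: repeatedly choose the smallest right endpoint of an unpierced interval. These integers serve every index, so Lemma 2 gives a memoryless policy with $3\tau_0$ units.

For the lower bound, place one robot on every visible node and $M$ robots on a hidden node. A hidden robot can now be transferred to any hidden node without changing the observations. Follow a path to the destination, and cross each maximal visible stretch in one step by shifting all robots on it forward together. Hence the history $g$ of $M|\mathcal V|$ unchanged observations is consistent with all $M$ hidden robots being on any one hidden node.

Let $h_i$ extend $g$ by $\rho_i$ steps in which $M$ robots travel from a nearest hidden node to $p_i$. Take $\tau_1$ disjoint intervals $[i-\rho_i-1,\,i+\rho_i+1]$. For each, use the pairs $(h_i,i-1),(h_i,i),(h_i,i+1)$, omitting the indices $0$ and $n+1$. For centers $i<i'$, disjointness gives

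$$(i'-1)-(i+1)>\rho_i+\rho_{i'}\ge\delta(h_i,h_{i'}).$$

These pairs form a chain of weight at least $M(3\tau_1-2)$. Divide by $M+|\mathcal U|$ and let $M\to\infty$.

Every second interval in a disjoint family for $\tau_0$ can be enlarged by 1 on each side without creating overlaps, so $\tau_0\le2\tau_1$. Finally, raising the horizon to $k+1$ increases every $\rho_i$ by at least 1. The memoryless policy then needs at most $3\tau_1\le X_{\rm div}+2$ units. ∎

**Remark 1.** The large gap in Theorem 1 relies on the defender seeing $y(0)$, as it does in [6] and [7]. If hidden starting positions were not revealed, the chain above would already force $3\tau_1-2$ units against one robot. Splitting allows the attacker to erase this initial knowledge.

## V. Proof of Theorem 3

We first reduce chains to a simpler pattern, which we use for both bounds. For a history $g$, write $g_t$ for its prefix ending at time $t$.

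A *comb* with $N$ teeth consists of a history $g$, times $t_1\le\dots\le t_N$, nodes $v_j$, path indices $i_j$, and integers $e_j\ge0$, such that:

- **(C1)** Some attack producing $g_{t_j}$ has a robot on $v_j$ at time $t_j$, and $d(v_j,p_{i_j})\le e_j+1$.
- **(C2)** The intervals $I_j=[i_j-t_j-e_j,\ i_j-t_j+e_j]$ are disjoint and occur in increasing order.

**Lemma 4.** *With tracking sensors, an $r$-robot comb has at most $X_r^{\rm tr}$ teeth. If no such comb, for either orientation of $\mathcal P$, has more than $N$ teeth, then $X_r^{\rm tr}\le r2^{N^2}$.*

*Proof.* By (C1), some extension $h_j$ of $g_{t_j}$ by $e_j$ steps has $b_{i_j}(h_j)\ge1$. By (C2), the pairs $(h_j,i_j)$ form a chain. This proves the first claim.

For the second, take a chain of $M$ pairs with positive demands. Its weight is at most $rM$. Starting from the root, repeatedly pass to the child whose subtree contains the most pairs, until none remain below. Call this branch $g$. At each $g_t$, select all pairs located there and one pair from each other child subtree that contains any.

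Suppose $s_t$ pairs are selected at $g_t$, and its subtree contains $M_t$ pairs. Then $M_t\le(s_t+1)\max\{M_{t+1},1\}$. Since $s_t+1\le 2^{s_t}$, at least $\log_2M$ pairs are selected.

Each selected history leaves $g$ at some time $t$ and lies $e$ steps below $g_t$. Two of them are at distance $e+e'+|t-t'|$. Order them by path index. By the Erdős–Szekeres theorem [12], any sequence of more than $N^2$ numbers has a monotone subsequence of $N+1$ terms. A subsequence with monotone times $t$ is a comb for one of the two orientations. Hence $\log_2M\le N^2$. ∎

### A. Sufficient Defender Assets

Put $a=X_1^{\rm tr}\ge3$. We show that a large $r$-robot comb would give a single-robot comb with $a+1$ teeth, contrary to Lemma 4.

A lone robot that waits long enough in a hidden component $H$ could be anywhere in it. Applying Lemma 4 with equal times gives the following fact.

**(F)** *There are at most $a$ disjoint intervals $[i-e,i+e]$ with $d(H,p_i)\le e+1$.*

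Fix an $r$-robot comb with $N$ teeth. Fix also an attack producing $g$, called the *reference attack*. A *point* is a pair consisting of a node and a time. The quantity $u(v,t)=\phi(v)-t$ never increases along a walk, and it falls by at most 2 per step. By (C1), $u(v_j,t_j)$ is within 1 of $I_j$. We discard teeth in five rounds.

**1) Visible teeth.** If $v_j$ is visible, a reference robot is there at time $t_j$. If the same robot accounts for teeth $j<j'$, then $\min I_{j'}-1\le\max I_j+1$, so $j'-j\le2$. Discard these at most $3r$ teeth. Each remaining $v_j$ lies in a hidden component $H_j$, and $e_j\ge k$.

**2) Repeated components.** The intervals $I_j+t_j$ are disjoint. By (F), we can keep a $1/a$ fraction of the teeth with distinct $H_j$.

**3) Overlapping visits.** Tracking reveals the number of robots in each hidden component. Let $O_j$ be the maximal time interval containing $t_j$ during which $H_j$ is occupied. Each time lies in at most $r$ of these intervals, so we can keep a $1/r$ fraction with disjoint $O_j$.

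**4) Trails.** A *passage* is a maximal stretch of one robot's walk inside $H_j$ during $O_j\cap[0,t_j]$. Compare the reference attack with the *alternative* attack given by (C1). Because of tracking, their passages have the same multiset of first points, and the same multiset of last points before time $t_j$. Pair the passages accordingly.

Start at $(v_j,t_j)$. Follow its alternative passage backward, then the paired reference passage forward, then the paired alternative passage backward, and so on. No passage repeats, so the process ends on a reference passage at some point $(w_j,t_j)$. We call the result *trail $j$*.

Let $\ell_j$ be the total duration of its reference passages. The net change in time is zero, so the trail gives a walk of length $2\ell_j$ from $v_j$ to $w_j$ inside $H_j$. Keep a $1/r$ fraction of the teeth for which the final passage belongs to the same reference robot $\gamma$.

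**5) Late robots.** A reference robot is *late* at tooth $j$ if its value of $u$ at time $t_j$ is less than $\min I_j-1$. A late robot remains late. Keep a run of consecutive teeth, at least a $1/(r+1)$ fraction, on which the set of late robots is constant. Give its first and last teeth the subscripts $-$ and $+$. Discard these two, together with the $z=100ra^2$ teeth preceding the last. Renumber the survivors $1,\dots,M$. Then

$$N\le3r+ar^2(r+1)(M+z+2). \tag{5}$$

Put $Z=2zk$, and define the *margin* of a point by

$$\mu(v,t)=u(v,t)-\min I_++1+Z.$$

Robots that are not late have margin at least $Z$ up to time $t_+$. The discarded intervals each contain at least $2k+1$ integers, so $\mu(v_j,t_j)\le0$ for every survivor.

No reference passage on a surviving trail belongs to a late robot. To see this, note that the trail starts at a point with $u\ge\min I_--1$, and following a passage backward preserves this inequality. The next reference passage starts after $t_-$, so its robot is not late. It therefore ends with $u\ge\min I_+-1$, and the argument repeats.

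Writing $\mu_j=\mu(w_j,t_j)$, we obtain

$$Z\le\mu_j\le\phi(w_j)-\phi(v_j)\le2\ell_j. \tag{6}$$

A trail is *reachable* from a point $Q$ if each of its points lies on some walk starting at $Q$.

**Lemma 5.** *Let $Q$ be a point on the walk of $\gamma$. Among the trails whose intervals $O_j$ begin no earlier than $Q$, all but at most $r-1$ are reachable from $Q$.*

*Proof.* Consider the set of reference robots whose current point is reachable from $Q$. It contains $\gamma$ and never shrinks, so it changes at most $r-1$ times. Suppose it is constant during $O_j$, and traverse trail $j$ from $w_j$.

The passage of $\gamma$ is reachable, and hence so is the alternative passage with the same first point. That passage shares its last point with the next reference passage. The robot of this reference passage therefore belongs to the set throughout $O_j$, so its whole passage is reachable. Continue in this way. ∎

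**Lemma 6.** *Fix a tooth $l$. At most $60r^2a^2$ later trails $j$ are reachable from $(w_l,t_l)$ and have $\ell_j\ge\mu_l/8$.*

*Proof.* Call these trails *long*. Their reference passages have margins in $(0,\mu_l]$. Divide this range into $K=40ra$ bands of width $\epsilon=\mu_l/K$. By (6), $\epsilon\ge5ak$.

Each passage starts at a hidden node adjacent to $\mathcal U$. That node is at distance $k+1$ from some $p_i$. We call $i$ the *foot* of the passage; it differs from the node's column by at most $k+1$.

First, no robot has $a+1$ passages of duration at least $2\epsilon$ that start in the same band. Otherwise, let their starting times be $s_0<\dots<s_a$ and their feet be $f_0,\dots,f_a$. The numbers $f_\nu-s_\nu$ differ by at most $\epsilon+2k+2$. Let $c$ be the least of them, and define times $t'_\nu$ by

$$f_\nu-t'_\nu=c-(a-\nu)(2k+1).$$

Then

$$0\le t'_\nu-s_\nu\le\epsilon+2k+2+a(2k+1)\le2\epsilon,$$

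so $t'_\nu$ falls within passage $\nu$. A lone robot following this robot's walk could, at time $t'_\nu$, still be on the first node of that passage. The times $t'_\nu$, indices $f_\nu$ and radii $e_\nu=k$ thus form a single-robot comb with $a+1$ teeth, a contradiction.

Second, on each long trail some robot has passages of total duration at least $\mu_l/(8r)=5a\epsilon$. Suppose they all lie in one band and each lasts less than $2\epsilon$. Those starting in a time window of length $2\epsilon$ have total duration less than $4\epsilon$. We can therefore choose more than $a$ passages whose starting times are at least $2\epsilon$ apart. Their starting columns differ by at least $\epsilon$, so their feet differ by more than $2k$. This contradicts (F).

Thus, on every long trail, some robot has a passage of duration at least $2\epsilon$ or moves to a lower band. For each robot these events occur at most $aK$ and $K$ times, respectively. The total is at most $r(a+1)K\le60r^2a^2$. ∎

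The next lemma shows that a lone robot can take a shortcut and save enough time to traverse a whole trail.

**Lemma 7.** *Let $\Delta=2r+60r^2a^2$. If $j+\Delta\le M$, there is a tooth $j'\in(j,j+\Delta]$ with*

$$d(w_j,w_{j'})+2\ell_{j'}\le t_{j'}-t_j.$$

*Proof.* Let $(\xi,s)$ be the first visible point of $\gamma$ after $t_j$. Then $s\le\min O_{j+1}$. By Lemma 5, some trail $l\in(j,j+r]$ is reachable from $(\xi,s)$. By Lemmas 5 and 6, some $j'\in(l,j+\Delta]$ has $\ell_{j'}<\mu_l/8$.

Let $(\xi',s')$ be the last visible point of $\gamma$ before $t_{j'}$. Then $s\le t_l\le s'$ and $t_{j'}-s'\le\ell_{j'}+1$. By (6), $\mu(\xi',s')\le4\ell_{j'}+2$, whereas $\mu(\xi,s)\ge\mu_l$. Hence

$$\phi(\xi')-\phi(\xi)\le s'-s-\mu_l+4\ell_{j'}+2.$$

In the other direction, reachability gives $\phi(v_l)\ge\phi(\xi)-(t_l-s)$. We also have $\phi(w_l)\ge\phi(v_l)+\mu_l$ and $\phi(\xi')\ge\phi(w_l)-(s'-t_l)$. Therefore

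$$\phi(\xi)-\phi(\xi')\le s'-s-\mu_l.$$

Both $\xi$ and $\xi'$ are within distance $k$ of $\mathcal P$. Traveling via $\mathcal P$ gives

$$d(\xi,\xi')\le|\phi(\xi)-\phi(\xi')|+4k\le s'-s-2\ell_{j'},$$

because $6\ell_{j'}<3\mu_l/4$ and $4k+2\le\mu_l/4$. Add the walks of $\gamma$ from $w_j$ to $\xi$ and from $\xi'$ to $w_{j'}$. ∎

*Proof of Theorem 3(a).* Suppose $M>a\Delta$. Applying Lemma 7 repeatedly, starting from $j=1$, selects $a+1$ teeth.

A lone robot starts on $w_1$ and waits $2\ell_1$ steps. Between consecutive selected teeth $j$ and $j'$, it takes a shortest path to $w_{j'}$ and waits there, using $t_{j'}-t_j$ steps in all. Each wait is long enough for it to have followed the trail to $v_{j'}$ unseen. Up to a common shift of times, the selected teeth form a single-robot comb with $a+1$ teeth, which is impossible.

Hence $M\le a\Delta$, and (5) gives $N=O(r^5a^4)$. The same argument applies to the reversed path. Lemma 4 completes the proof. ∎

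### B. Necessary Defender Assets

Fix $m\ge k+2$. Put $N=\lfloor2m^2/(2k+1)\rfloor$ and $n=(N+1)(2m+2)m$. Take the strip without the pendant nodes. At each origin $o_j=j(2m+2)m$, for $1\le j\le N$, attach a hidden *zigzag*.

The zigzag at origin $o$ is a path with turning nodes $A_0,D_0,A_1,D_1,\dots,A_{m-1},D_{m-1}$. The node $A_l$ has column $o+2lm$, and $D_l$ has column $o+(2l+3)m$. From $A_l$ to $D_l$ there are $3m$ edges, each increasing the column by 1. From $D_l$ to $A_{l+1}$ there are $m$ edges, each decreasing it by 1. Join $A_l$ to $q_{\phi(A_l)-1}$ and $D_l$ to $q_{\phi(D_l)+1}$. These columns define a column map $\phi$.

**Lemma 8.** *In this environment, $X_2^{\rm tr}\ge N$.*

*Proof.* Two robots start on $q_1$, and both have column $t+1$ at time $t$. In each zigzag, one takes the segments from $A_l$ to $D_l$ with $l$ even, and the other takes those with $l$ odd. Otherwise they travel along the nodes $q_i$.

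Until they reach column $o+(2m+1)m$, the observations have a second explanation. The robot that entered at $A_0$ stayed there. The other entered at each $A_l$ with $l\ge1$ and left at $D_{l-1}$, $m$ steps later.

Take $v_j$ to be the node $A_0$ of zigzag $j$, and put

$$i_j=o_j-1,\qquad e_j=k,\qquad t_j=i_j+(N-j)(2k+1).$$

Since $(N-j)(2k+1)\le2m^2$, these data form a comb with $N$ teeth. Apply Lemma 4. ∎

**Lemma 9.** *In this environment, $X_1=O(m)$, with an absolute implied constant.*

*Proof.* For a single-robot history $h$ with counting sensors, let $L(h)$ and $R(h)$ be the least and greatest columns in which the robot could be. Every visible node has at most one hidden neighbor, so a hidden robot's zigzag is known. Thus $R-L\le\sigma:=(2m+1)m$. Also, $4m$ steps inside a zigzag change the column by at most $3m$.

Take a chain with positive demands. The turning nodes have columns divisible by $m$, so each index is served by a nearest multiple of $m$. By Lemma 2 and the observation after Lemma 1, any $5m$ consecutive indices contain at most 21 pairs. Keeping every 21st pair gives a chain $(h_1,i_1),\dots,(h_M,i_M)$ whose successive indices differ by at least $5m$. It remains to show $M=O(m)$, and we may assume $M\ge2$.

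Let $g_0$ be the last common ancestor of these histories, and measure time from it. For some $s$, the tree path from $h_s$ to $h_{s+1}$ passes through $g_0$. We bound $M-s$. The bound on $s$ follows by reversing $\mathcal P$.

Let $g_0,\dots,g_T=h_M$ be the branch to $h_M$. For $j>s$, suppose $h_j$ leaves this branch at time $t_j$ and lies $e_j$ steps below it. Put

$$c_j=i_j-t_j,\qquad f(t)=R(g_t)-t.$$

The function $f$ is nonincreasing, and the chain inequality makes $c_j$ strictly increasing. It also gives $c_{s+1}>i_s+\delta(h_s,g_0)\ge L(g_0)-1$. Hence

$$L(g_0)\le c_{s+1}<\dots<c_M\le f(T)+1\le f(0)+1\le L(g_0)+\sigma+1. \tag{7}$$

Call $j>s+1$ *regular* if $c_j-c_{j'}<m(j-j')$ for all $j'$ with $s<j'<j$. Working backward from the last irregular index, cover the irregular indices by disjoint ranges $(j',j]$ on which $c$ increases by at least $m(j-j')$. By (7), at most $2m+2$ indices are irregular.

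For regular $j$, we have $t_j-t_{j'}>4m$ whenever $s<j'<j$. The windows $[t_j-4m,t_j]$ of regular indices are therefore disjoint. The chain inequality for $j-1$ and $j$ gives $e_j<c_j-c_{j-1}<m$. There are two cases.

- *The robot is hidden throughout the window.* Then $f$ falls by at least $m$ during the window. By (7), this happens at most $2m+2$ times.
- *The robot is visible at some time in the window.* Then $R(g_{t_j})-L(g_{t_j})\le8m$, while $L(g_{t_j})\le i_j+e_j+1\le i_j+m$. Therefore $c_M\le f(t_j)+1\le c_j+9m+1$. This holds for at most $9m+2$ indices.

Thus $M-s\le13m+7$, and Lemma 1 completes the proof. ∎

Since $N\ge m^2/(2k+1)$, Lemmas 8 and 9 prove Theorem 3(b).

## VI. Illustrative Scenarios

Consider the environment of Section IV-B with $n=23$. Theorem 1 gives the following exact requirements for counting sensors.

| Horizon $k$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
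| One robot | 3 | 3 | 3 | 3 | 3 |
| Two robots | 18 | 14 | 12 | 10 | 6 |
| Three robots | 33 | 25 | 21 | 17 | 9 |

Against one robot, a longer horizon has no value. Against two, the defender sees a decoy pacing along the sensing boundary, and cannot tell whether it is exchanging roles with its hidden partner. The partner may then be behind any part of the path.

Tracking sensors reveal these exchanges. Each hidden component here is a single node, so the defender regains full information and needs only $3r$ units at every horizon. The zigzags of Section V-B resist this remedy, because their exchanges take place entirely out of sight.

## VII. Conclusions and Future Work

We showed that the no-splitting principle of dDAB games fails under limited sensing, even when the graph and the initial deployment are known. For counting sensors, we found the exact worst-case price of splitting. We also determined the cost of a divisible attacker in every environment, up to one hop of sensing and two units. For tracking sensors, we bounded the cost of $r$ robots in terms of $r$ and the cost of one robot, and showed that no linear bound is possible.

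Two questions about tracking remain open. Our bounds for two robots are quadratic from below and exponential in a polynomial from above, and we do not know the true growth. We also do not know whether the cost of an arbitrarily divisible attacker is bounded in terms of $X_1^{\rm tr}$ alone.
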